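# On the Exact Cost of Consistency in Points-Based Rewards Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller running a "Buy $N$, Get One Free" program has good reasons to offer every customer the same redemption threshold, and never to raise it. Hssaine, Hu and Pike-Burke showed that the first commitment costs at most a factor $\pi^2/6$ in revenue. They also showed that, under a generalized linear model with observed types, the second allows regret $\widetilde O(N_{\max}\sqrt{MT})$ with $M$ customers, $T$ periods and thresholds up to $N_{\max}$. We sharpen both results. We determine the worst-case value of personalization for every number of types $K$; it falls short of $\pi^2/6$ by about $2.73/K^3$ for large $K$. We then drop the parametric model and the observability of types, and prove that the minimax regret of policies that never raise the threshold is
$$\Theta\Big(\min\big\{\sqrt{N_{\max}MT}+MN_{\max},\ (MT)^{2/3}+M\sqrt T\big\}\Big),$$
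with no logarithmic gap. For fixed $M$ and large $N_{\max}$ this is of order $T^{2/3}$, whereas a seller who may raise the threshold can achieve $\widetilde O(\sqrt T)$.

**Keywords:** revenue management, rewards programs, personalization, online learning, minimax regret

## 1. Introduction

Cafés, hotels and airlines commonly give a customer a free item after a set number of purchases. These programs work because customers buy more often as the reward gets closer, an effect known as *points pressure* (Kivetz et al. 2006, Hartmann and Viard 2008). A low redemption threshold keeps customers near the reward, but gives away many items. The right balance differs across customers and is unknown when the program is launched.

The seller is therefore tempted to personalize thresholds and to experiment with them. However, personalized terms are hard to advertise and to defend, and a higher threshold devalues points that customers have already earned. Hssaine, Hu and Pike-Burke (2025), henceforth HHP, asked what it costs to renounce both options in "Buy $N$, Get One Free" (BNGO) programs. They bounded the gain from personalization by $\pi^2/6$. They also designed a *devaluation-free* learning algorithm, meaning one that never raises the threshold, with regret $\widetilde O(\sqrt T)$.

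Their personalization bound was shown to be tight only for two types and in the limit of infinitely many. Their regret bound needs a known generalized linear model (GLM) and observed types. It also grows with the largest threshold, the number of types and a mixing time, and HHP leave open whether it must. This leads to two questions:

> *How much can personalization gain with a given number of types? What is the best regret of a devaluation-free policy when the shape of points pressure is unknown?*

### 1.1. Main Contributions

**The exact value of personalization.** Theorem 1 gives the worst-case value of personalization for every $K$ and $N_{\max}$. It implies the bound $\frac{\pi^2}{6}-\frac{8}{3(K+1)^3}$ and identifies the sharp constant in the $K^{-3}$ correction. For $K\ge6$, the bounds stated by HHP place this correction only between $0$ and roughly $1/(2K^2)$. Proposition 1 gives a nearly tight bound, well below $\pi^2/6$, when points pressure is moderate.

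**Optimal devaluation-free learning.** Theorem 3 gives a devaluation-free algorithm with a smaller regret bound than Theorems 3 and 4 of HHP, under weaker assumptions. The table compares expected regret for fixed bounds on the purchase probabilities. Here $\rho_k$ are the type shares, and $L_\mu$ and $\kappa$ are upper and lower bounds on the slope of the link function.

| | HHP | This paper |
|---|---|---|
| Purchase probabilities | GLM with known link | any monotone curves |
| Types | observed | unobserved, possibly all distinct |
| Leading term | $\frac{L_\mu}{\kappa}\big(\sum_k\sqrt{\rho_k}\big)N_{\max}\sqrt{MT\log T}$ | at most $\sqrt{N_{\max}MT}$ |
| Start-up term | $MN_{\max}^2+N_{\max}^6\log T$ or more | at most $MN_{\max}$ |

Theorem 2 shows that our bound has the optimal order in $M$, $T$ and $N_{\max}$ simultaneously.

**When consistency is costly.** A seller who may raise the threshold avoids the factor $\sqrt{N_{\max}}$ (Theorem 4). The promise never to devalue points is thus nearly free when $N_{\max}$ is constant, as HHP found, but has a polynomial cost when $N_{\max}$ is large.

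**Paper organization.** Section 2 describes the model and Section 3 treats personalization. Section 4 sets up the learning problem and gives the lower bound, and Section 5 gives the upper bounds. Full proofs are in the appendices.

### 1.2. Related Literature

**Frequency rewards programs.** Liu et al. (2021) analyze BNGO programs with a forward-looking customer and known parameters. The closest work to ours is HHP. We use their model and regret metric, and our algorithm keeps their nested consideration sets and their termination option.

**The value of personalization.** Elmachtoub et al. (2021) compare personalized and uniform prices. Our starting inequality is Lemma 1 of HHP, and our extremal instances extend those of their Lemma 3. The same sum of ratios of consecutive prices appears in Ball and Queyranne (2009). What is new is an identity for its distance from $\pi^2/6$, and the optimization of that distance.

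**Learning with monotone actions.** Chen (2021) and Jia et al. (2023) show that monotonicity constraints raise regret in bandits and in markdown pricing. Like Chen's, our lower bound stops the history at an irreversible move. Zhao and Chen (2019) play the extreme surviving arm when each arm reveals all arms on one side of it. In our setting, that side information arrives only once per redemption cycle.

**Statistical tools.** We use a split-sample jackknife (Quenouille 1949, Dhaene and Jochmans 2015) and standard convex-order comparisons (Shaked and Shanthikumar 2007). Removing a logarithm through horizon-dependent confidence widths is an idea of Audibert and Bubeck (2009). A version for elimination algorithms appears in arXiv:2612.23457.

## 2. Preliminaries

**Technical notation.** We write $[n]=\{1,\dots,n\}$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and set $1/0=\infty$. The letter $C$ denotes an absolute constant that may change from line to line.

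**The BNGO program.** A product has a fixed price, normalized to one, and each purchase earns a point. Under threshold $N\in[N_{\max}]$, a customer's *points to redemption* are $\tau=(N-\text{balance})^+$. At $\tau=0$ she cannot buy. She may take a free item, which resets her balance to zero. The choice $N=\infty$ means that no program is offered.

**Behavioral model.** Type $k\in[K]$ has population share $\rho_k$. In each period a type-$k$ customer buys (or redeems, if $\tau=0$) independently with probability $\phi_k(\tau)$. The function $\phi_k$ is non-increasing. Its limit $\bar\phi_k$ is her purchase probability without a program.

**Objective.** The mean length of a redemption cycle is $S_k(N)=\sum_{\tau=0}^N1/\phi_k(\tau)$. By Proposition 1 of HHP, the long-run revenue from a type-$k$ customer is
$$R_k(N)=\frac{N}{S_k(N)}=q_ND_k(N),\qquad q_N=\frac N{N+1},\qquad D_k(N)=\frac{N+1}{S_k(N)}.$$
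We set $q_\infty=1$ and $R_k(\infty)=D_k(\infty)=\bar\phi_k$, and write $R(N)=\sum_k\rho_kR_k(N)$.

Since $D_k(N)$ is the harmonic mean of $\phi_k(0),\dots,\phi_k(N)$, it is non-increasing in $N$. Hence
$$R_k(N')\le D_k(N)=\Big(1+\frac1N\Big)R_k(N)\qquad\text{for }1\le N\le N'\le\infty.\tag{1}$$

## 3. On the Exact Value of Personalization

With maxima taken over $[N_{\max}]\cup\{\infty\}$, let
$$\mathcal R^{\rm pers}=\sum_k\rho_k\max_NR_k(N),\qquad \mathcal R^{\text{non-pers}}=\max_NR(N).$$

**Definition 1.** The *value of personalization* of an instance with positive revenue is $\mathrm{VoP}=\mathcal R^{\rm pers}/\mathcal R^{\text{non-pers}}$. Its supremum over instances with at most $K$ types is $V(K,N_{\max})$, and $V_K=\sup_{N_{\max}}V(K,N_{\max})$.

HHP prove that $V_K\le\min\{K-(K-1)2^{-1/(K-1)},\pi^2/6\}$. To state the exact value, let $d_i=\frac1{i(i+1)}$. For a finite set $H$ of positive integers, define
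$$L(H)=\sum_{\substack{1\le i\le j\\ \{i,\dots,j\}\cap H=\emptyset}}d_id_j .$$

**Theorem 1.** *For all $K\ge1$ and $N_{\max}\ge1$:*

*(a)* $\displaystyle V(K,N_{\max})=\frac{\pi^2}6-\min\big\{L(H):H\subseteq[N_{\max}],\ |H|\le K-1\big\}.$

*(b) Every instance with $K$ types satisfies* $\displaystyle \mathrm{VoP}\le\frac{\pi^2}6-\frac{8}{3(K+1)^3}.$

*(c) Let $A=\sum_{m\ge1}(m(m+1))^{-3/4}\approx2.011$. As $K\to\infty$,*
$$V_K=\frac{\pi^2}6-\frac{A^4+o(1)}{6K^3}.$$

The proof is in Appendix A.1. Since $A^4/6\approx2.73$, the constant $8/3$ in (b) is within 3% of the best possible.

**Interpretation.** The set $H$ lists the finite thresholds preferred by some type. Each run of thresholds that no type prefers subtracts an explicit amount from $\pi^2/6$. The instances of HHP take $H=[K-1]$, which loses about $1/(2K^2)$. An asymptotically worst population places about half of its types at consecutive thresholds, and spreads the rest at gaps of two, then three, and so on.

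These extremal customers buy nothing when they are far from a reward. When the program's effect is moderate, personalization is worth much less.

**Proposition 1.** *Let $N\in[N_{\max}]$, and suppose that $\phi_k(0)\le(1+2/N)^2\bar\phi_k$ for every $k$. Then threshold $N$ earns at least $\frac N{N+1}$ of the optimal revenue of each type, so $\mathrm{VoP}\le1+\frac1N$. If $N$ is even, some such instance has $\mathrm{VoP}=1+\frac1{N+1}$.*

For example, suppose the program raises no purchase probability by more than 44%. Then no personalized program beats "Buy 10, Get One Free" by more than 10%. The proof is in Appendix A.2.

## 4. The Learning Setting

### 4.1. Setup

There are $M$ customers, all starting with no points, and a known horizon $T$. In period $t$ the seller posts one threshold $N_t\in[N_{\max}]\cup\{\infty\}$ and observes every customer's decision. Balances are frozen while $N_t=\infty$.

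**Behavioral model.** Each customer $j$ has her own unknown non-increasing function $\phi_j$, so that $R=\frac1M\sum_jR_j$. As in HHP, the no-program revenue $R(\infty)$ is known. Of their Assumption 1 we keep only the boundedness condition, writing $\mu$ and $u$ for their $\mu_{\min}$ and $\mu_{\max}$.

**Assumption 1.** There are known constants $0<\mu\le u\le1$ such that $\mu\le\phi_j(\tau)\le u$ for all $j$ and all $\tau\le N_{\max}$.

**Policies and regret metric.** A policy chooses $N_t$ from the history, possibly at random. It is *devaluation-free* if the finite thresholds it posts form a non-increasing sequence. This allows the program to be paused or, as in the algorithm of HHP, terminated.

**Definition 2.** $\ \mathrm{Regret}=M\sum_{t=1}^T\big(\mathcal R^{\text{non-pers}}-R(N_t)\big)$.

Our bounds are stated in terms of the *effective maximum threshold*
$$n=\min\Big\{N_{\max},\ \big\lceil(\mu MT)^{1/3}\big\rceil,\ \big\lceil(\mu T)^{1/2}\big\rceil\Big\}.\tag{2}$$

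### 4.2. Regret Lower Bound

**Theorem 2.** *Suppose that $M\ge2$, $n\ge2$ and $u\ge8\mu$. For every devaluation-free policy, even one that observes types, there is a two-type instance satisfying Assumption 1 on which*
$$\mathbb E[\mathrm{Regret}]\ge\frac u{6000}\Big(\sqrt{nMT/\mu}+Mn\Big).$$

The proof is in Appendix B. We mix two types so that thresholds $1$ and $n$ are nearly tied, and those in between are worse. The winner depends only on how one type behaves one point away from the reward. While the threshold exceeds $n/2$, a customer of that type reaches this state only $O(\mu T/n)$ times in expectation. The seller must either learn at this slow rate or give up threshold $n$ for good.

## 5. An Optimal Devaluation-Free Algorithm

### 5.1. Main Algorithm: Cycle Elimination

**Algorithm description.** A cycle under threshold $N'$ visits the states $N',N'-1,\dots,0$ in order. For $N\le N'$, its last $N+1$ states form an exact copy of a cycle under threshold $N$. We can therefore evaluate every lower threshold without fitting a model.

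Consider an epoch with a fixed threshold $N'$. Number customer $j$'s cycles starting after her first redemption in the epoch. Let $G^j_{i\tau}$ be the number of periods she spends in state $\tau$ during cycle $i$. For $N\le N'$, define
$$P_{j,m}(N)=\frac{mN}{\sum_{i=1}^m\sum_{\tau=0}^NG^j_{i\tau}},\qquad J_{j,m}(N)=2P_{j,2m}(N)-P_{j,m}(N).$$
The plug-in estimate $P_{j,m}$ has a bias of order $1/m$, which averaging over customers does not reduce. The jackknife $J_{j,m}$ cancels that term.

The algorithm uses the parameters
$$T_0=\Big\lceil\frac{6(n+1)}\mu\Big\rceil,\quad m_h=2^{h+3},\quad T_h=m_hT_0,\quad s_h=\frac{u\,(T/T_h)^{1/4}}{\sqrt{Mm_h}},\quad\Delta_h=\frac{6u}{m_h^2}+s_h.$$

> **Algorithm 1 (Cycle Elimination).** Set $\mathcal N_1=[n]$. For $h=1,2,\dots$, until the horizon ends:
>
> 1. Post $N^{(h)}=\max\mathcal N_h$ for $T_h$ periods.
> 2. For $N\in\mathcal N_h$, let $\widehat R_h(N)$ be the average of $J_{j,m_h}(N)$ over all $M$ customers. A customer who has not completed $2m_h$ numbered cycles contributes $0$. Let $\widehat R_h^*=\max_{N\in\mathcal N_h}\widehat R_h(N)$.
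> 3. If $R(\infty)>\widehat R_h^*+\Delta_h$, terminate the program, posting $\infty$ from then on.
> 4. Otherwise set $\mathcal N_{h+1}=\{N\in\mathcal N_h:\widehat R_h(N)\ge\widehat R^*_h-2\Delta_h\}$.

The sets $\mathcal N_h$ are nested, so the algorithm is devaluation-free. It changes the threshold $O(\log T)$ times.

**Regret guarantee.**

**Theorem 3.** *Under Assumption 1, for all $M$, $T$ and $N_{\max}$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}]\le Cu\Big(\sqrt{nMT/\mu}+Mn/\mu\Big).$$

Theorems 2 and 3 agree up to an absolute constant when $Mn\le\mu T$, and up to a factor $O(1/\mu)$ in general. Substituting (2) gives the following.

**Corollary 1.** *Fix $\mu$ and $u\ge8\mu$. Uniformly over $M\ge2$, $N_{\max}\ge2$ and $T>1/\mu$, the minimax expected regret of devaluation-free policies is*
$$\Theta\Big(\min\big\{\sqrt{N_{\max}MT}+MN_{\max},\ (MT)^{2/3}+M\sqrt T\big\}\Big).$$

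**Proof sketch.** The main step is an error bound with no dependence on the number of thresholds.

**Lemma 1.** *Condition on the history at the start of an epoch $h$ that is run to completion. Then*
$$\max_{N\in\mathcal N_h}|\widehat R_h(N)-R(N)|\le\frac{6u}{m_h^2}+W_h,\qquad\text{where }W_h\ge0\text{ and }\ \mathbb E W_h^4\le\frac{Cu^4}{(Mm_h)^2}.$$

A customer's estimate at a large $N$ is noisy only if one state takes up much of her cycle. This forces a drop in the monotone function $D_j$, and the drops total at most $u$. The fourth moments of the errors are therefore summable over $N$. The width $s_h$ then balances the regret within an epoch against the permanent loss from a wrong elimination. Finally, by (1), ignoring thresholds above $n$ costs at most $u/n$ per customer and period. Appendices C.1–C.3 give the details.

**Dependence on $N_{\max}$, types and mixing.** Theorem 3 applies to every instance of the GLM of HHP. The linear dependence on $N_{\max}$ in their bound is therefore not optimal, the factor $\sum_k\sqrt{\rho_k}$ is unnecessary, and no mixing time is needed as an input. The factor $1/\kappa$ also disappears. It grows exponentially in $N_{\max}$ for exponential or logit points pressure with fixed parameters. For constant $N_{\max}$ and $M\le T$, we match their $\Omega(\sqrt{MT})$ lower bound with no logarithmic loss.

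### 5.2. Comparison with Unconstrained Policies

**Theorem 4.** *Let $n'=\min\{N_{\max},\lceil\sqrt T\rceil\}$. Under Assumption 1, there is a policy, which may raise the threshold, with*
$$\mathbb E[\mathrm{Regret}]\le C_\mu\big(\sqrt{MT}+Mn'\big)\log^2(2MT),$$
*where $C_\mu$ depends only on $\mu$.*

This policy evaluates each threshold using cycles at most twice as long as its own; see Appendix C.4. Now fix $M\ge2$, $\mu$ and $u\ge8\mu$, and let $N_{\max}\ge T^{1/3}$. The minimax regret is $O(\sqrt T\log^2T)$ if devaluation is allowed, and $\Theta(T^{2/3})$ if it is not.

## 6. Conclusion

We determined the worst-case cost of a single threshold exactly, and the minimax regret of devaluation-free learning up to constant factors. The first is always small. The second grows with the length of the redemption cycle, because long cycles reveal little about behavior near the reward.

Two gaps remain. Our bounds on the start-up term differ by a factor $1/\mu$. Also, our hard instances are nonparametric, so they do not preclude a better dependence on $N_{\max}$ for a known link with $L_\mu/\kappa$ bounded.

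## Appendix A. Section 3 Omitted Proofs

### A.1. Proof of Theorem 1

**Part (a).** Choose an optimal threshold $N_k^*$ for each type. Let $N_1<\dots<N_r$ be the distinct values, so $r\le K$, and put $N_0=0$ and $q_0=0$. Let
$$z_i=\sum_{k:\,N_k^*\ge N_i}\rho_kD_k(N_k^*).$$
Each $D_k$ is non-increasing, so $\mathcal R^{\text{non-pers}}\ge R(N_i)\ge q_{N_i}z_i$. Summation by parts gives $\mathcal R^{\rm pers}=\sum_i(q_{N_i}-q_{N_{i-1}})z_i$. Therefore
$$\mathrm{VoP}\le\sum_{i=1}^r\Big(1-\frac{q_{N_{i-1}}}{q_{N_i}}\Big).\tag{3}$$
Replacing $N_r$ by $\infty$ cannot decrease the right side.

Conversely, take any feasible chain $N_1<\dots<N_r=\infty$. Let $\phi_i(\tau)=\mathbf 1\{\tau\le N_i\}$, and choose shares with $\sum_{k\ge i}\rho_k=q_{N_1}/q_{N_i}$. Then $R_i(N)=q_N\mathbf 1\{N\le N_i\}$. Hence $z_i=q_{N_1}/q_{N_i}$ and $\mathcal R^{\text{non-pers}}=q_{N_1}$, and (3) holds with equality.

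It remains to evaluate the sum. The set $H=\{N_1,\dots,N_{r-1}\}$ cuts the positive integers into $r$ *blocks* $[a,b]=[N_{i-1}+1,N_i]$, the last of which is infinite. A block contributes $1-q_{a-1}/q_b=\frac1a-\frac1b+\frac1{ab}$ to (3). The sum thus equals $\pi^2/6-\sum_{\text{blocks}}\ell(a,b)$, where
$$\ell(a,b)=\sum_{i=a}^b\frac1{i^2}-\Big(\frac1a-\frac1b+\frac1{ab}\Big).$$
Now $d_i^2=i^{-2}+(i+1)^{-2}-2d_i$ and $\sum_{a\le i<b}d_i=\frac1a-\frac1b$. These give
$$\ell(a,b)=\frac12\sum_{a\le i<b}d_i^2+\frac12\Big(\frac1a-\frac1b\Big)^2=\sum_{a\le i\le j<b}d_id_j.\tag{4}$$
The non-empty ranges $a\le i<b$ are exactly the maximal runs of integers outside $H$. So the block losses add up to $L(H)$, which proves (a).

We record two consequences of (4). For every block,
$$\tfrac12\big(\tfrac1a-\tfrac1b\big)^2\le\ell(a,b)\le\big(\tfrac1a-\tfrac1b\big)^2.\tag{5}$$
For a block of finite length $m=b-a+1$, Cauchy–Schwarz and $d_i\le a^{-2}$ give
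$$\frac{m(m-1)}{2a^2b^2}\le\ell(a,b)\le\frac{m(m-1)}{2a^4}.\tag{6}$$

**Part (b).** Let $y=(K+1)/2$ and $\beta=y^{-2}$. Define $\omega(z)=\beta z-z^2/2$ for $0\le z\le\beta$, and $\omega(z)=\beta^2/2$ for $z>\beta$. This function is concave and non-decreasing. We claim that every block satisfies
$$\ell(a,b)+\frac{\beta^2}2\ge\int_a^{b+1}\omega(x^{-2})\,dx.\tag{7}$$

For a finite block, put $z=1/(ab)$. By (6), the left side is at least $\frac12m(m-1)z^2+\frac12\beta^2$. This exceeds $m\,\omega(z)$ by $\frac12(mz-\beta)^2$ if $z\le\beta$, and by at least $\frac12(m-1)^2\beta^2$ if $z>\beta$. The average of $x^{-2}$ over $[a,b+1]$ is $\frac1{a(b+1)}\le z$, so Jensen's inequality gives (7).

For the infinite block, (5) shows that the left side is at least $\frac1{2a^2}+\frac{\beta^2}2\ge\frac\beta a$. This suffices because $\omega(z)\le\beta z$.

Summing (7) over at most $K$ blocks gives
$$L(H)+\frac{K\beta^2}2\ge\int_1^\infty\omega(x^{-2})\,dx=\frac4{3y^3}-\frac{\beta^2}2.$$
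Since $(K+1)\beta^2/2=y^{-3}$, we obtain $L(H)\ge\frac1{3y^3}=\frac8{3(K+1)^3}$.

**Part (c).** Let $f_m(x)=\frac{m-1}{2x^4}+\frac1{2m}$ and $c_m=(m(m+1))^{1/4}$. We have $f_{m+1}(x)-f_m(x)=\frac12(x^{-4}-c_m^{-4})$. So $\psi(x)=\min_{m\ge1}f_m(x)$ is attained at the index $m(x)$ for which $c_{m(x)-1}<x\le c_{m(x)}$.

Writing $1/m(x)=\sum_{m\ge1}c_m^{-4}\mathbf 1\{x\le c_m\}$ and $m(x)-1=\sum_{m\ge1}\mathbf 1\{x>c_m\}$ gives
$$\int_0^\infty\frac{dx}{m(x)}=A,\qquad\int_0^\infty\frac{m(x)-1}{2x^4}\,dx=\frac A6,\qquad\int_0^\infty\psi(x)\,dx=\frac{2A}3.\tag{8}$$

*Construction.* Fix an integer $I\ge1$ and let $s=(K-1)/(A+1/c_I)$. Starting from $1$, lay down $\lfloor s(c_m-c_{m-1})/m\rfloor$ consecutive blocks of length $m$, for $m=1,\dots,I$ in turn. The blocks of length $m$ fill $(sc_{m-1},sc_m]$ up to $O_I(1)$ at each end. By (6) and (8), there are at most $sA$ of these blocks, and their total loss is at most $(A/6+o(1))s^{-3}$.

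They end at some $b_0=sc_I+O_I(1)$. Cut $(0,1/b_0]$ into $p=\lceil s/c_I\rceil$ equal intervals, and group the integers $i>b_0$ according to the interval containing $1/i$. By (5), the resulting blocks lose at most $1/(pb_0^2)=(1/c_I+o(1))s^{-3}$ in total.

We have used at most $sA+p\le K$ blocks. Letting $K\to\infty$ and then $I\to\infty$ yields $\limsup K^3(\pi^2/6-V_K)\le A^4/6$.

*Converse.* By the construction, it suffices to consider partitions into at most $K$ blocks with $L(H)=O(K^{-3})$. Put $s=K/A$ and fix $0<\eta<B$. Take a block for which $[a,b+1]$ meets $[\eta s,Bs]$. By (5), $\frac1a-\frac1b=O(s^{-3/2})$. Since $a\le Bs$, it follows for large $s$ that $b\le2Bs$, and then that $b-a=O(\sqrt s)$.

Thus $a^2b^2=(1+o(1))x^4$ for $x\in[a,b+1]$, uniformly over these blocks. By (6),
$$s^4\ell(a,b)+\tfrac12\ge(1-o(1))\int_a^{b+1}f_{b-a+1}(x/s)\,dx\ge(1-o(1))\int_a^{b+1}\psi(x/s)\,dx.$$
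Summing and dividing by $s$ gives $s^3L(H)+A/2\ge(1-o(1))\int_\eta^B\psi$. Let $K\to\infty$, and then $\eta\to0$ and $B\to\infty$. By (8), $\liminf s^3L(H)\ge A/6$, which means $\liminf K^3L(H)\ge A^4/6$. ∎

### A.2. Proof of Proposition 1

Fix a type with $\bar\phi>0$, since any other type never buys. Let $\Lambda=(1+2/N)^2$. Thresholds above $N$ are handled by (1).

Let $1\le i<N$. For every $\tau$ we have $1/\phi(\tau)\le\Lambda/\phi(0)\le\Lambda S(i)/(i+1)$. Since $i(N-i)\le N^2/4$, we also have
$$\Lambda\le1+\frac{N+1}{i(N-i)}=\frac{(i+1)(N-i+1)}{i(N-i)}.$$
Therefore
$$\frac{R(i)}{R(N)}=\frac iN\cdot\frac{S(N)}{S(i)}\le\frac iN\Big(1+\frac{\Lambda(N-i)}{i+1}\Big)\le\frac{N+1}N.$$

For even $N$, let $q=q_{N/2}$, so that $\Lambda=q^{-2}$. Type 1 has share $\frac q{1+q}$ and $\phi_1\equiv1$. Type 2 has share $\frac1{1+q}$, with $\phi_2(\tau)=1$ for $\tau\le N/2$ and $\phi_2(\tau)=q^2$ otherwise.

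Then $R(N/2)=R(\infty)=q$, and thresholds below $N/2$ earn less. For $N'\ge N/2$, each $R_k(N')$ is the reciprocal of a positive affine function of $1/N'$, and so is convex in $1/N'$. It follows that $\mathcal R^{\text{non-pers}}=q$ and $\mathcal R^{\rm pers}=\frac{2q}{1+q}$. Their ratio is $\frac2{1+q}=1+\frac1{N+1}$. ∎

## Appendix B. Section 4 Omitted Proofs

### B.1. Proof of Theorem 2

Since $n\ge2$, definition (2) gives $n^3\le8\mu MT$ and $n^2\le4\mu T\le T/2$. Put $\lambda=\mu/u\le1/8$, $x_0=1/n$ and $n_0=\lfloor n/2\rfloor\ge n/3$.

**The instances.** There are $\lceil M/2\rceil$ customers of type 1 and $\lfloor M/2\rfloor$ of type 2, so $1/3\le\rho_2\le1/2$. For parameters $\gamma$ and $r$, let
$$\phi_1(\tau)=\begin{cases}\gamma u&\tau\le n,\\ \mu&\tau>n,\end{cases}\qquad\phi_2(\tau)=\begin{cases}u&\tau=0,\\ ur/(1-r)&\tau=1,\\ \mu&\tau\ge2.\end{cases}$$
For $N\le n$ and $x=1/N$, we have $R(N)=uF_r(x)$, where
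$$F_r(x)=\frac{\rho_1\gamma}{1+x}+\rho_2g_r(x),\qquad g_r(x)=\Big(\frac xr+\frac{1-x}\lambda\Big)^{-1}.$$

Let $r_0=\lambda+1/6$. Choose $\gamma$ so that $F_{r_0}(x_0)=F_{r_0}(1)$, that is,
$$\gamma=\frac{\rho_2}{\rho_1}\cdot\frac{2(1+x_0)}{1-x_0}\,\big(r_0-g_{r_0}(x_0)\big).$$
On $[0,1]$ the function $g_{r_0}$ is convex and increases from $\lambda$ to $r_0$. So $(1-x_0)/6\le r_0-g_{r_0}(x_0)\le1/6$, and hence $(1+x_0)/6\le\gamma\le1$. In particular $R_1(n)\ge u/6$.

For $0<\varepsilon\le1/24$, the instances $+$ and $-$ take $r=r_0\pm\varepsilon$. In both, $r/(1-r)\in[1/7,1/2]$. Both are therefore monotone and satisfy Assumption 1, and both have $R(\infty)=\mu$.

**Lemma 2.** *In instance $+$, every $N\ne1$ has $R(1)-R(N)\ge u\varepsilon/6$. In instance $-$, if $N\le n/2$ or $N=\infty$, then $R(n)-R(N)\ge u\min\{\varepsilon/6,\ 1/(192n)\}$.*

*Proof.* We have $F_{r_0}''\ge\rho_1\gamma/4\ge1/48$. Hence, for $x\in[x_0,1]$,
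$$F_{r_0}(x)\le F_{r_0}(1)-(x-x_0)(1-x)/96.\tag{9}$$
For $r>\lambda$, the derivative $\partial_rg_r(x)=x(g_r(x)/r)^2$ is increasing in $x$. It equals $1$ at $x=1$ and is at most $1/2$ for $x\le1/2$.

Raising $r$ by $\varepsilon$ therefore raises $F_r(1)-F_r(x)$ by at least $\rho_2\varepsilon/2\ge\varepsilon/6$ for $x\le1/2$. With (9), this proves the first claim for $2\le N\le n$. For $N>n$, each $R_k(N)$ lies between $\mu$ and $R_k(n)\ge\mu$, so $R(N)\le R(n)$.

Lowering $r$ by $\varepsilon$ does not decrease $F_r(x_0)-F_r(x)$ for any $x\ge x_0$, and it raises this difference by at least $\varepsilon/6$ at $x=1$. For $2\le N\le n/2$, inequality (9) gives a gap of at least $1/(192n)$. Finally, $R(n)-R(\infty)\ge\rho_1(u/6-\mu)\ge u/48$. ∎

Let $\sigma$ be the first period with $N_t\le n/2$, and let $\sigma=T+1$ if there is none. Before $\sigma$ the policy never posts $1$. From $\sigma$ on, it posts only $\infty$ or thresholds at most $n/2$.

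**The first term.** Take $\varepsilon=\frac1{96}\sqrt{n/(\mu MT)}$. Then $\varepsilon\le1/(32n)$, so all gaps in Lemma 2 are at least $u\varepsilon/6$.

Let $Q$ count the pairs $(j,t)$ such that $j$ has type 2, $t<\sigma$, and $j$ is in state $\tau=1$ in period $t$. A customer who buys in state $1$ then stays in state $0$ until she redeems, because finite thresholds never rise. So each cycle contains at most one such purchase. If it occurs before $\sigma$, it is preceded in that cycle by at least $n_0$ purchases in states $\tau\ge2$.

A type-2 customer makes at most $\mu T$ purchases in states $\tau\ge2$ in expectation. In state $1$ she buys with probability at least $u/7$. Therefore
$$\frac u7\,\mathbb E_-[Q]\le\frac M2\cdot\frac{\mu T}{n_0},\qquad\text{so}\qquad u\,\mathbb E_-[Q]\le\frac{10.5\,\mu MT}n.$$

The two instances differ only in $p_\pm=\phi_2(1)\in[u/7,1/2]$, and $|p_+-p_-|\le4.5u\varepsilon$. The Bernoulli relative entropy satisfies
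$$\mathrm{kl}(p_-,p_+)\le\frac{(p_+-p_-)^2}{p_+(1-p_+)}\le284u\varepsilon^2.$$
Stop the history just before the customers act in period $\sigma$. By the chain rule, the relative entropy between its two laws is
$$\mathbb E_-[Q]\,\mathrm{kl}(p_-,p_+)\le\frac{10.5\cdot284}{96^2}<\frac13.$$

Let $\mathcal A=\{\sigma\le\lceil T/2\rceil\}$. Pinsker's inequality gives $\mathbb P_-(\mathcal A)+\mathbb P_+(\mathcal A^c)\ge1/2$. The regret is at least $\frac{MT}2\cdot\frac{u\varepsilon}6$ on $\mathcal A$ in instance $-$, and likewise on $\mathcal A^c$ in instance $+$. One of the instances thus has expected regret at least
$$\frac{uMT\varepsilon}{48}=\frac u{4608}\sqrt{nMT/\mu}.$$

**The second term.** Take $\varepsilon=1/24$. In a period $t\le n_0$ with $t<\sigma$, every balance is at most $n_0-1$ and $N_t\ge n_0+1$, so no customer is in state $1$. The event $\{\sigma\le n_0\}$ therefore has the same probability in both instances.

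On this event, instance $-$ incurs regret at least $M(T-n_0)u/(192n)\ge uMn/192$. On its complement, instance $+$ incurs at least $Mn_0u/144\ge uMn/432$. One of the instances thus has expected regret at least $uMn/864$.

The larger of the two lower bounds is at least $u\big(\sqrt{nMT/\mu}+Mn\big)/5472$. ∎

## Appendix C. Section 5 Omitted Proofs

### C.1. Auxiliary Results

Condition on the history at the start of an epoch, and imagine that its threshold is kept forever. By the strong Markov property, the variables $G^j_{i\tau}$ are then independent. Each is geometric on $\{1,2,\dots\}$ with mean $1/\phi_j(\tau)$.

In this subsection we fix one customer and omit her index. Put $a_\tau=1/\phi(\tau)$, which is non-decreasing in $\tau$, and define
$$w_N=\frac{a_N}{S(N)}\le1,\qquad\nu=\frac m{w_N}\ge m,\qquad Y_m=\frac1{mS(N)}\sum_{i=1}^m\sum_{\tau=0}^NG_{i\tau}.$$
Then $\mathbb EY_m=1$ and $P_m(N)=R(N)/Y_m$. Let $\Gamma_\nu$ be a gamma variable with shape $\nu$ and unit scale.

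**Lemma 3.** *For every convex $f:(0,\infty)\to[0,\infty)$, we have $\mathbb Ef(Y_m)\le\mathbb Ef(\Gamma_\nu/\nu)$.*

*Proof.* A sum of $G_{i\tau}$ independent unit exponentials is exponential with mean $a_\tau$. Its conditional mean given $G_{i\tau}$ is $G_{i\tau}$. Jensen's inequality gives
$$\mathbb Ef(Y_m)\le\mathbb Ef\Big(\nu^{-1}\sum_{i,\tau}\alpha_\tau E_{i\tau}\Big),$$
where $\alpha_\tau=a_\tau/a_N\le1$ and the $E_{i\tau}$ are independent unit exponentials.

Write each $E_{i\tau}$ as a sum of independent gamma variables with shapes $\alpha_\tau$ and $1-\alpha_\tau$. Given $E_{i\tau}$, the first has conditional mean $\alpha_\tau E_{i\tau}$. Apply Jensen's inequality again, and note that $\sum_{i,\tau}\alpha_\tau=\nu$. ∎

We use the following standard facts. The variable $\Gamma_\nu/\nu-1$ has second moment $1/\nu$ and third moment $2/\nu^2$. For $\nu\ge1$ its eighth moment is at most $C/\nu^4$. For positive integers $p<\nu$,
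$$\mathbb E(\Gamma_\nu/\nu)^{-p}=\frac{\nu^p}{(\nu-1)\cdots(\nu-p)}.$$

**Lemma 4.** *Let $m\ge16$, and let $N$ range over the thresholds up to the posted one. Then*
$$|\mathbb EJ_m(N)-R(N)|\le\frac{5u}{m^2},\qquad\|J_m(N)\|_2\le4u,\qquad\sum_N\mathbb E\big(J_m(N)-R(N)\big)^4\le\frac{Cu^4}{m^2}.$$

*Proof.* With $Z=Y_m-1$, we have $1/Y_m=1-Z+Z^2-Z^3+Z^4/Y_m$. Hence
$$\mathbb E[1/Y_m]=1+\frac{\operatorname{Var}Y_1}m+\zeta_m,\qquad\zeta_m=\mathbb E[Z^4/Y_m]-\mathbb EZ^3.$$
A geometric variable with mean $a$ has third central moment $a(a-1)(2a-1)\in[0,2a^3]$. So $0\le\mathbb EZ^3\le2/\nu^2$.

The function $(y-1)^4/y$ has second derivative $6y+2y^{-3}-8\ge0$. By Lemma 3,
$$0\le\mathbb E[Z^4/Y_m]\le\frac1{\nu-1}-\frac1\nu+\frac2{\nu^2}\le\frac4{\nu^2}.$$
Thus $-2/m^2\le\zeta_m\le4/m^2$. The variance terms cancel in the jackknife, so its bias is $R(N)(2\zeta_{2m}-\zeta_m)$. This proves the first bound.

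The second bound follows from $\|1/Y_m\|_2\le16/\sqrt{15\cdot14}<4/3$ and the same inequality for $Y_{2m}$.

For the third, Hölder's inequality and Lemma 3 give $\|1/Y_m-1\|_4\le\|Z\|_8\|1/Y_m\|_8\le C/\sqrt\nu$, and likewise for $Y_{2m}$. Since $R(N)\le D(N)\le u$,
$$\mathbb E\big(J_m(N)-R(N)\big)^4\le\frac{Cu^2}{m^2}\big(D(N)w_N\big)^2.$$
Because $(N+1)a_N\ge S(N)$,
$$D(N-1)-D(N)=\frac{(N+1)a_N-S(N)}{S(N-1)S(N)}\ge\frac{(N+1)a_N-S(N)}{S(N)^2}=D(N)w_N-\frac{D(N)}{N+1}.$$
The differences on the left are non-negative and sum to at most $u$. The triangle inequality in $\ell_2$ now gives
$$\Big(\sum_N\big(D(N)w_N\big)^2\Big)^{1/2}\le u+u\sqrt{\pi^2/6-1}\le2u.\qquad∎$$

**Lemma 5.** *Let $m\ge1$. Suppose a threshold at most $b$ is posted for at least $6m(b+1)/\mu$ periods. A given customer fails to complete $2m$ numbered cycles with probability at most $e^{-3m(b+1)/4}$.*

*Proof.* She needs at most $(2m+1)(b+1)\le3m(b+1)$ purchases and redemptions. The number she makes stochastically dominates a binomial variable with mean $\theta\ge6m(b+1)$. By the Chernoff bound, that variable is at most $\theta/2$ with probability at most $e^{-\theta/8}$. ∎

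### C.2. Proof of Lemma 1

Write $m=m_h\ge16$. Let $X_j(N)$ be customer $j$'s contribution in Step 2. It equals $J_{j,m}(N)$, except on an event of probability $p\le e^{-3m(n+1)/4}$, where it is $0$. By Lemma 4 and Cauchy–Schwarz,
$$|\mathbb EX_j(N)-R_j(N)|\le\frac{5u}{m^2}+4u\sqrt p\le\frac{6u}{m^2},$$
$$\sum_N\mathbb E\big(X_j(N)-R_j(N)\big)^4\le\frac{Cu^4}{m^2}+nu^4p\le\frac{Cu^4}{m^2}.$$

Let $\xi_j(N)=X_j(N)-\mathbb EX_j(N)$ and $W_h=\max_{N\in\mathcal N_h}\big|\frac1M\sum_j\xi_j(N)\big|$. The first display gives the stated error decomposition.

The $\xi_j(N)$ are centered and independent across $j$, so $\mathbb E\big(\sum_j\xi_j(N)\big)^4\le3M\sum_j\mathbb E\xi_j(N)^4$. Moreover, $\|\xi_j(N)\|_4\le2\|X_j(N)-R_j(N)\|_4$. Bounding the maximum by the sum,
$$\mathbb EW_h^4\le\frac3{M^3}\sum_j\sum_N\mathbb E\xi_j(N)^4\le\frac{Cu^4}{M^2m^2}.\qquad∎$$

### C.3. Proof of Theorem 3

Let $B_h=\max\{R(N):N\in\mathcal N_h\cup\{\infty\}\}$ be the best revenue still available. For a completed epoch, let
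$$e_h=\Big(\max_{N\in\mathcal N_h}|\widehat R_h(N)-R(N)|-\Delta_h\Big)^+.$$
For epochs after termination, set $\mathcal N_h=\emptyset$, $N^{(h)}=\infty$ and $e_h=0$. We claim that
$$B_{h+1}\ge B_h-2e_h,\qquad R(N^{(h+1)})\ge B_h-4\Delta_h-2e_h.\tag{10}$$
This is immediate after termination. Otherwise there are two cases.

**Case 1: the algorithm terminates at the end of epoch $h$.** Every $N\in\mathcal N_h$ has $R(N)\le\widehat R_h^*+\Delta_h+e_h<R(\infty)+e_h$. Both inequalities follow.

**Case 2: it continues.** Then $B_h\le\widehat R_h^*+\Delta_h+e_h$. Every survivor has revenue at least $\widehat R^*_h-3\Delta_h-e_h$, which gives the second inequality. Every eliminated threshold has revenue at most $\widehat R^*_h-\Delta_h+e_h$. The empirical maximizer survives and has revenue at least $\widehat R^*_h-\Delta_h-e_h$. This gives the first inequality.

By (10), $B_1-R(N^{(h+1)})\le4\Delta_h+2\sum_{i\le h}e_i$. Since $T_{h+1}=2T_h$,
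$$\frac{\mathbb E[\mathrm{Regret}]}M\le T(\mathcal R^{\text{non-pers}}-B_1)+uT_1+\sum_h\big(8T_h\Delta_h+2T\,\mathbb Ee_h\big).\tag{11}$$
The sum runs over completed epochs, all of which have $T_h\le T$.

Lemma 1 gives $e_h\le(W_h-s_h)^+\le W_h^4/s_h^3$. By the choice of $s_h$, it follows that $T\,\mathbb Ee_h\le CT_hs_h$. Furthermore,
$$\sum_hT_hs_h=u\sqrt{\frac{T_0}M}\sum_h(TT_h)^{1/4}\le Cu\sqrt{\frac{T_0T}M},\qquad\sum_h\frac{6uT_h}{m_h^2}\le uT_0.$$
We also have $T_1=16T_0$ and $T_0\le13n/\mu$. After multiplying by $M$, the last two terms of (11) therefore contribute at most $Cu\big(\sqrt{nMT/\mu}+Mn/\mu\big)$.

The first term vanishes if $n=N_{\max}$. Otherwise it contributes at most $uMT/n$, by (1). In that case, (2) gives $n^3\ge\mu MT$ or $n^2\ge\mu T$. These imply $MT/n\le\sqrt{nMT/\mu}$ and $MT/n\le Mn/\mu$, respectively. ∎

### C.4. Proof of Theorem 4

**The policy.** Let $I=\lceil\log_2(n'+1)\rceil$, so that $2^I\le2n'$. For $i\in[I]$, group $i$ consists of the thresholds $N\in[n']$ with $2^{i-1}\le N<2^i$. Initially all thresholds in $[n']$ survive.

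In phase $h=1,2,\dots$, put $U_h=2^{I+h}$. For each group $i$ that has survivors, post its largest survivor for $\lceil6/\mu\rceil U_h$ periods, and let $m=U_h/2^i$. Estimate each survivor $N$ of that group by the average of $P_{j,m}(N)$ over customers. A customer with fewer than $2m$ completed numbered cycles contributes $0$.

At the end of the phase, apply Steps 3 and 4 of Algorithm 1 to all survivors together, with
$$\Delta_h=C'_\mu\Big(\frac{\log(2MT)}{\sqrt{MU_h}}+\frac1{U_h}\Big).$$
Here $C'_\mu$ is a sufficiently large constant depending only on $\mu$.

**Estimation error.** Condition on the history when group $i$ is posted, and fix a survivor $N$ in it. We have $w_N\le1/(\mu(N+1))$, so $\nu\ge\mu U_h/2$.

With $Z=Y_m-1$, we have $P_{j,m}-R_j=-P_{j,m}Z=-R_jZ+P_{j,m}Z^2$. Since $0\le P_{j,m}\le1$, it follows that
$$|P_{j,m}-R_j|\le|Z|,\qquad|\mathbb EP_{j,m}-R_j|\le\mathbb EZ^2\le1/\nu.$$

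Let $\|X\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$. By Lemma 3, for $|\theta|\le\nu/2$,
$$\mathbb Ee^{\theta Z}\le e^{-\theta}(1-\theta/\nu)^{-\nu}\le e^{\theta^2/\nu}.$$
Taking $\theta=\pm\sqrt\nu/2$ gives $\mathbb Ee^{\sqrt\nu|Z|/2}\le2e^{1/4}<4$, and hence $\|Z\|_{\psi_1}\le4/\sqrt\nu$.

By Lemma 5 with $b=2^i-1$, a customer fails to finish with probability at most $e^{-3U_h/4}$. The indicator of that event has $\psi_1$-norm at most $4/(3U_h)$. So each customer's error has mean at most $C_\mu/U_h$ in absolute value, and $\psi_1$-norm at most $C_\mu/\sqrt{U_h}$.

We apply Bernstein's inequality (Vershynin 2018, Theorem 2.8.1) in the following form. If $X_1,\dots,X_M$ are independent with $\|X_j\|_{\psi_1}\le v$, then for $x\ge1$ their average deviates from its mean by more than $Cvx/\sqrt M$ with probability at most $2e^{-x}$.

Take $x=3\log(2MT)$. There are at most $T$ thresholds and at most $T$ phases. So, with probability at least $1-1/(MT)$, every estimate in every phase $h$ is within $\Delta_h$ of the true revenue.

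**Regret.** On this event, the proof of (10) applies to every survivor with $e_h=0$. Every action posted in phase $h+1$ is therefore within $4\Delta_h$ of the best action in $[n']\cup\{\infty\}$. By (1), the restriction to $[n']$ costs at most $Mn'$ in total. Phase $h$ lasts at most $I\lceil6/\mu\rceil U_h$ periods, so
$$\mathbb E[\mathrm{Regret}]\le1+Mn'+C_\mu MI\Big(U_1+\sum_{h:\,U_h\le T}U_h\Delta_h\Big).$$
Here $U_1\le4n'$ and $I\le C\log(2T)$. The sum is at most $C_\mu\big(\sqrt{T/M}+1\big)\log(2MT)$, and the theorem follows. ∎
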